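# Payoff Information and Least-Cost Experimentation in Two-Player Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steady-state Bayesian learning in finite two-player extensive-form games with repeated moves, hidden actions, and payoff information. Here the Gittins index theorem does not apply, and learners may use strictly dominated strategies. We assume that priors are independent across information sets and comparable to Dirichlet priors. We also assume that newcomers see a sample of matches that reveals the path of play, unless only one player moves on that path. Near an equilibrium with an isolated outcome and strictly unprofitable deviations, patient agents experiment in the proportions that refute every plausible profitable deviation at least cost. Such an equilibrium is patiently stable only if off-path play is a self-confirming best reply to these experiments. Conversely, every pure equilibrium that meets a strict form of this condition has a patiently stable outcome for some prior. If the path is pure and observations identify the payoffs of all replies, every isolated set of solutions with nonzero index contains a patiently stable profile for each prior in our class.

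JEL classification codes C72, C73, D83

## 1 Introduction

Whether a deviation is deterred depends on what the opponent makes of it. In a learning model, deviations are experiments by inexperienced agents, and the opponent responds to the experiments that actually occur. Fudenberg and He (2020) study this process in signaling games when agents know each other's payoffs, and they bound its outcomes between two different refinements.

Their paper ends with an obstacle to going beyond signaling games. A rational learner may play a strictly dominated strategy for what it reveals, so her opponents cannot rule such strategies out. There is also a second obstacle. Different strategies can reach the same information sets, so the learner does not face a bandit with independent arms.

This paper addresses both obstacles for two-player games. We first give a rule for excluding actions that optimal experimentation never contradicts. We then determine which of the remaining strategies patient agents use, and how often. Each experiment costs some payoff and yields some evidence against each hypothesis under which deviating would pay. Patient agents buy the necessary evidence at least cost. In a *least-cost testing equilibrium* (LTE), off-path play is optimal given some conjecture that is consistent with these experiments. We show that, in terms of outcomes,

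$$\text{strict LTE}\ \subseteq\ \text{rationally patiently stable profiles},$$

$$\text{firm rationally patiently stable profiles}\ \subseteq\ \text{LTE}.$$

Here *firm* means that the profile is a Nash equilibrium with an isolated outcome and strictly unprofitable deviations. The two bounds come from the same convex program. They differ over mixing, ties, and information sets that least-cost experiments do not reach. A third result covers mixed off-path replies, for every prior in our class, when the path is pure and the responder can infer the payoffs of replies he did not use.

We make two assumptions about information. Priors are independent across information sets, with densities comparable to Dirichlet densities. In addition, newcomers observe a sample of matches that is long enough to reveal the path of play but too short to contain experiments. This sample is an addition to the usual model. It is not needed when only one player moves on the path, as when she takes an outside option instead of entering an arbitrary game.

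In Example 1, a fraction $\log 2/\log 3$ of all entries use a strictly dominated strategy. Because of them the incumbent resists, and in the limit nobody enters. Deleting the dominated strategy would make this outcome inconsistent with sequential equilibrium.

The main technical step compares the optimal policy with one that tries a cheap test and, if the test fails, forgets the data and restarts the optimal policy. This bounds wasteful experimentation without computing the value function. The bound holds at every typical history, so iterating it makes large waste too unlikely for any parameter to be an exception. We need this uniformity because the parameter is endogenous and often lies on the boundary.

### 1.1 Related Literature

The learning model is due to Fudenberg and Levine (1993), with geometric lifetimes as in Fudenberg and He (2018). Fudenberg and Levine (2006) construct priors that sustain false off-path beliefs in perfect-information games where nobody moves twice on a path. Our Theorem 2 uses that idea, together with the invariant-set argument of Fudenberg and He (2020). Clark, Fudenberg, and He (2022) show that a dominated action can be the cheapest experiment. They give a sufficient condition for stability in two-player games where each player moves at most once.

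The closest work is Fudenberg and He (2026b). They derive Kullback–Leibler formulas for experimentation in signaling games and characterize the generic outcomes when planning horizons are comparable to lifetimes. They also obtain subgame-perfect outcomes in perfect-information games without repeated moves, and give a counterexample with repeated moves. Our program extends their signaling formula to general two-player trees. Our theorems do not contain theirs, since they need no initial sample and mainly study a different limit.

The program is the one that Graves and Lai (1997) derive for frequentist regret, following Chernoff (1959) and Lai and Robbins (1985). We need it to describe exactly optimal Bayesian behavior, uniformly in the parameter. Fudenberg and He (2026a) prove that the normalized regret of such behavior vanishes uniformly. Like them, we use comparison policies and the posterior mass near the truth. Our iteration of a conditional bound is the device in Khasminskii's lemma. The initial sample is a form of word-of-mouth learning (Banerjee and Fudenberg, 2004).

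## 2 An Equilibrium Refinement for Two-Player Games

### 2.1 Notation

Fix a finite two-player game with perfect recall. Nature first draws a type for each player, independently, and each player knows her own type. There may be other chance moves. All chance probabilities are positive and known.

A *role* is a player together with one of her types. A *plan* for a role specifies an action at each of her information sets that her own earlier actions do not preclude. A *profile* $\pi$ gives each role a distribution over plans. Its *outcome* is the induced distribution over terminal nodes.

We usually fix one role ("she") and suppress it from the notation. If she uses plan $s$ and the opponent ("he") uses behavior strategy $q$, then $\rho(z\mid s,q)$ is the probability of terminal node $z$ and $u(s,q)$ is her expected payoff. Both are conditional on her type. By Kuhn's theorem we may write $\pi$ in place of $q$. Outside the examples, payoffs lie in $[0,1]$.

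### 2.2 Plausible Actions

Payoff information is described by a nonempty set $B_h$ of *plausible* actions at each information set $h$. A node or strategy is plausible if it involves only plausible actions.

**Definition 1.** An action $a\in B_h$ of some role is *removable* if both of the following hold.

1. Whenever an opponent's information set with several plausible actions has a plausible node that follows $a$, all of its plausible nodes consistent with her type follow $a$.
2. Some mixture of plausible continuation plans that avoid $a$ pays strictly more than every plausible continuation plan that begins with $a$. This holds from each plausible node of $h$ and against each plausible strategy of the opponent.

The first condition says that what $a$ reveals is useful only for evaluating $a$ itself.

**Proposition 1.** *Let $B$ be obtained by any sequence of removals, starting from all actions. If an agent's belief is independent across the opponent's information sets and supported on $B$, then every policy that maximizes her expected discounted payoff leads only to plausible terminal nodes, with probability one.*

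All proofs are in the Appendix. In signaling games, removing conditionally dominated responses and then dominated signals gives the supports of Fudenberg and He (2020). In perfect-information games without chance moves or ties, repeated removal leaves only the backward-induction actions.

From now on we fix such a $B$, possibly with nothing removed. We delete the implausible actions and suppress information sets with a single action. By Proposition 1, a policy that is optimal in the pruned game is optimal in the original one.

### 2.3 Least-Cost Testing Equilibrium

Fix a Nash equilibrium $\pi$. A *deviation* is an action that has probability zero at an on-path information set. A plan is an *experiment* if it contains a deviation, and otherwise it *conforms*. Write $E$ for a role's experiments and $u^*$ for her equilibrium payoff, which every conforming plan earns against $\pi$.

**Definition 2.** The equilibrium $\pi$ is *firm* if every experiment is strictly unprofitable, and every Nash equilibrium close enough to $\pi$ whose outcome has the same support has the same outcome.

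The second requirement is automatic if the path is pure. It also holds for generic payoffs, because generic games have finitely many Nash outcomes (Kreps and Wilson, 1982).

Partition the opponent's information sets into three classes:

- $H^0$, those on the path;
- $H^d$, those preceded by one of his own deviations;
- $H^t$, the remaining sets, which she can reach only by deviating herself.

Let $Q=\prod_{h\in H^t}\Delta(B_h)$. We identify $q\in Q$ with a strategy that follows $\pi$ on $H^0$ and $q$ on $H^t$. The hypotheses under which she should deviate form the set

$$\Lambda=\{q\in Q:\ u(s,q)>u^*\text{ for some }s\in E\}.$$

Suppose the truth is $p\in Q$, and each experiment has a positive cost $\Delta_s(p)=u^*-u(s,p)$. The evidence produced by intensities $x\in\mathbb R^E_+$ is

$$I(x,p)=\inf_{q\in\Lambda}\ \sum_{s\in E}x_s\,\mathrm{KL}\big(\rho(\cdot\mid s,p)\,\big\|\,\rho(\cdot\mid s,q)\big),$$

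where $\inf\varnothing=\infty$ and $0\cdot\infty=0$.

**Definition 3.** Intensities are *least-cost* against $p$ if they solve

$$\min_{x\ge0}\ \Delta(p)\cdot x\quad\text{subject to}\quad I(x,p)\ge1.\tag{1}$$

Now consider the role as a responder. Let $Z^d$ be the set of terminal nodes preceded by a deviation of the opponent, and let $x$ list intensities for all of his types. For a conforming plan $s$ and $z\in Z^d$, put

$$\omega(z\mid s,x)=\sum_{s'}\lambda(s')\,x_{s'}\Pr(z\mid s,s'),\qquad U(s,x)=\sum_{z\in Z^d}\omega(z\mid s,x)\,u(z).$$

The first sum is over his experiments. The factor $\lambda(s')$ is the probability of the type that owns $s'$, and $\Pr$ is conditional on both types. Two conforming plans are *companions* if they agree at on-path information sets.

**Definition 4.** A conforming plan $s$ is a *confirmed reply* to $x$ if there is a conjecture $x'\ge0$ such that $\omega(\cdot\mid s,x')=\omega(\cdot\mid s,x)$ and $U(s,x')\ge U(\tilde s,x')$ for every companion $\tilde s$ of $s$.

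**Definition 5.** A firm equilibrium $\pi$ is a *least-cost testing equilibrium* (LTE) if the roles have least-cost intensities $x$ against $\pi$ such that every plan in the support of $\pi$ is a confirmed reply to the opponent's intensities.

For the converse, let $\pi$ be pure, with plan $s^*$ for a typical role. Given a vector $\omega^*\ge 0$ on $Z^d$, let $R$ be the set of her conforming plans that agree with $s^*$ along the path to every $z$ with $\omega^*(z)>0$. Then

$$\omega(\cdot\mid s^*,x)=\omega^*\quad\Longrightarrow\quad\omega(\cdot\mid s,x)=\omega^*\ \text{ for all }s\in R,\tag{2}$$

because $s$ and $s^*$ produce the same play against every experiment that $x$ uses.

**Definition 6.** The pure profile $\pi$ is a *strict LTE* if each role has a vector $\omega^*$ such that:

1. Against every profile in which all roles mix over their sets $R$, all experiments are strictly unprofitable, and all least-cost intensities $x$ satisfy $\omega(\cdot\mid s^*,x)=\omega^*$.
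2. Each role has a conjecture $x'\ge0$ with $\omega(\cdot\mid s^*,x')=\omega^*$ and $U(s^*,x')>U(s,x')$ for all conforming $s\notin R$.

### 2.4 Examples

**Example 1.** Player 1 stays **Out**, for payoffs $(0,0)$, or enters with **Small**, **Large**, or **Bluff**. Player 2 sees only that she entered, and chooses **Share** or **Hold**. After **Hold**, a **Small** entrant withdraws. Otherwise there is a dispute, and player 2 chooses **Settle** or **Contest** without learning whether he faces **Large** or **Bluff**.

| | Share | Hold, Settle | Hold, Contest |
|---|---|---|---|
| **Small** | $1,\ 1$ | $-1,\ 0$ | $-1,\ 0$ |
| **Large** | $1,\ 1$ | $1,\ v$ | $-2,\ 0$ |
| **Bluff** | $1/2,\ 1$ | $-3/2,\ 0$ | $-3/2,\ 3$ |

**Small** strictly dominates **Bluff**. Suppose all actions are plausible, and consider the profile (**Out**; **Hold**, **Contest**).

Let $a$ and $b$ be hypothesized probabilities of **Hold** and **Contest**. Then $\Lambda=\{a<1/2\}\cup\{ab<1/3\}$. The divergence is $\log(1/a)$ for **Small** and $\log(1/(ab))$ for the other two entries. Program (1) becomes

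$$\min\ x_S+2x_L+\tfrac32x_B\quad\text{s.t.}\quad(x_S+x_L+x_B)\log2\ge1,\quad(x_L+x_B)\log3\ge1.$$

Its unique solution is $x_B=1/\log3$, $x_S=1/\log2-1/\log3$, and $x_L=0$. **Bluff** therefore accounts for a share $\log2/\log3\approx0.63$ of entries. Per entry, player 2 gets about $1.89$ from his plan, $1$ from sharing, and $0$ from settling. The profile is a strict LTE. ◆

**Example 2.** Player 1 takes an outside option or enters a simultaneous-move game in which some action pair pays her more than the option. All experiments carry the same information, so least-cost intensities are nonzero and use only best replies. Player 2 observes her action after the match.

An LTE in which she stays out therefore prescribes player 2's part of a Nash equilibrium of the subgame. Conversely, each strict equilibrium of the subgame that pays her less than the option gives a strict LTE. ◆

**Example 3.** In a signaling game, program (1) separates across off-path signals. A type's intensity for a signal is the reciprocal of the infimal divergence from the actual response to the plausible responses that would make the signal profitable. It is zero if there are none. This is the formula of Fudenberg and He (2026b), restricted to plausible responses. ◆

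## 3 Steady-State Learning

There is a continuum of agents in each role, and roles are fixed for life. In each period agents are matched at random, choose plans, and observe the terminal node. They survive with probability $\gamma$ and discount by $\delta$, so they maximize expected payoffs discounted by $\delta\gamma$. They believe that the opponents' aggregate behavior is constant.

**Definition 7.** A prior is *regular* if it is independent across the opponent's information sets, and its density on each $\Delta(B_h)$ lies between two positive multiples of a Dirichlet density.

Each role has its own regular prior. At birth, an agent sees the terminal nodes of $K(\gamma)$ independent matches drawn from aggregate play, and she updates on the opposing side's moves. Our results about a path of play use the following assumption.

**Assumption P.** One of the following holds.

- As $\gamma\to1$, we have $K/\log\frac1{1-\gamma}\to\infty$ and $(1-\gamma)K\to0$.
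- $K=0$, and only one player moves on the path.

For each $(\delta,\gamma)$, fix an optimal policy for each role. If aggregate play is $\pi$ and $s_t$ is an agent's plan at age $t$, the *aggregate response* of her role is

$$\mathscr R[\pi](s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s).$$

Thus $\mathscr R[\pi](s)/(1-\gamma)$ is the expected number of times she uses $s$ in her life. The map $\mathscr R$ is continuous, since it is a uniformly convergent sum of polynomials. Its fixed points are the *steady states*.

**Definition 8.** A profile is *$\delta$-stable* if it is a limit of steady states along some sequence $\gamma\to1$. It is *rationally patiently stable under given priors* if it is a limit of $\delta$-stable profiles along some sequence $\delta\to1$. It is *rationally patiently stable* if this holds for some regular priors.

Throughout, $T=1/(1-\delta)$ and $L=\log T$. The *rescaled weights* of a profile are its weights on experiments divided by $(1-\gamma)L$.

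## 4 Rational Patient Stability and Least-Cost Testing

### 4.1 LTE Is Necessary for Firm Equilibria

**Theorem 1.** *Let $\pi$ be a firm equilibrium whose path satisfies Assumption P. If $\pi$ is rationally patiently stable, then it is an LTE. Moreover, along any steady states that approach $\pi$ as $\gamma\to1$ and then $\delta\to1$, the iterated limit points of the rescaled weights are least-cost against $\pi$.*

The theorem allows both players to mix, on and off the path.

### 4.2 Sufficient Conditions

**Theorem 2.** *Let $\pi$ be a strict LTE whose path satisfies Assumption P. There are Dirichlet priors under which some rationally patiently stable profile has the same outcome as $\pi$.*

The priors are needed to sustain conjectures about replies that are never tried. Call a pure path *transparent* if, for every role and all conforming $s$ and $\tilde s$, the vector $\omega(\cdot\mid s,x)$ determines $U(\tilde s,x)$. This holds, for instance, when the terminal node reveals the deviator's plan. On a transparent path, confirmed replies are best replies.

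Consider pairs $(\pi,x)$ in which $\pi$ mixes over conforming plans and leaves all experiments strictly unprofitable, and $x$ lists intensities for all roles. Define

$$F(\pi,x)=\{\text{mixtures of conforming plans maximizing }U(\cdot,x)\}\times\{\text{least-cost intensities against }\pi\}.$$

By Lemma 1 below, $F$ is upper hemicontinuous with nonempty compact convex values. On a transparent path its fixed points are the LTE, together with their intensities.

**Theorem 3.** *Fix a pure transparent path that satisfies Assumption P, and any regular priors. Every isolated compact set of fixed points of $F$ with nonzero index contains a pair $(\pi,x)$ such that $\pi$ is rationally patiently stable under those priors.*

### 4.3 The Experimenters

The theorems follow from five lemmas. In all of them we fix a role and a firm equilibrium $\pi$ whose path satisfies Assumption P.

In the *testing problem*, the agent knows that the opponent follows $\pi$ on $H^0$, holds her prior on $Q$, and discounts by $\delta$. In each period she either runs an experiment or retires permanently to the payoff $u^*$. Let $X_s$ be the total number of times she runs $s$.

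**Lemma 1.** *Let $\delta_j\to1$ and $p_j\to p$, where $\Delta_s(p)>0$ for all $s\in E$. For any optimal, possibly randomized, policies in the testing problem, the sequence $\mathbb E_{p_j}X/L_j$ is bounded and its limit points are least-cost against $p$. On the set where all costs are positive, the least-cost correspondence is upper hemicontinuous with nonempty compact convex values.*

The next two lemmas connect the testing problem to the learning model.

**Lemma 2.** *Fix $\delta$ and let $\gamma_k\to1$. Let the profiles $\pi^k$ reach each set in $H^0$ with probability bounded away from zero, and let the opponent's behavior $q^k$ converge to $q^\infty$. If $K=0$, assume $H^0=\varnothing$. Suppose that plan $s$ satisfies*

$$u(s,q^\infty)<\underline u:=\max_{\tilde s\text{ conforming}}\ \min\{u(\tilde s,q):q=q^\infty\text{ on }H^0\}.$$

*Then, outside events of probability $o(1-\gamma_k)$, the number of uses of $s$ in an unending life has an exponential tail, uniformly for large $k$. In particular, $\mathscr R[\pi^k](s)=O(1-\gamma_k)$.*

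Call a sequence $\pi^k$ with $\gamma_k\to1$ *quiet* if all its weights on experiments are $O(1-\gamma_k)$ and its outcomes converge to that of $\pi$.

**Lemma 3.** *Fix $\delta$ and a quiet sequence in which the opponent's behavior on $H^t$ converges to $p$, with all $\Delta_s(p)>0$. The vectors $(\mathscr R[\pi^k](s)/(1-\gamma_k))_{s\in E}$ are bounded. Each of their limit points equals $\mathbb E_pX$ for some optimal policy in the testing problem.*

### 4.4 The Responders

When the opponent's intensities are nonzero, an agent meets on the order of $L$ deviations in her life but expects almost none within her planning horizon. She therefore learns the consequences of her own reply and has almost no incentive to explore others.

**Lemma 4.** *Let $\delta_j\to1$. For each $j$, take a quiet sequence $(\pi^{jk})_k$ in which the opponent's rescaled weights converge to $x^j$, and suppose $x^j\to x$. If $s$ conforms and $\mathscr R[\pi^{jk}](s)$ is bounded away from zero, then $s$ is a confirmed reply to $x$.*

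**Lemma 5.** *Let $\pi$ be a strict LTE. For every small enough $\eta>0$ and every $\varepsilon>0$, there is a Dirichlet prior with the following property. Take any $\delta$ and any sequence as in Lemma 3 whose rescaled weights $y^k$ satisfy*

$$|\omega(z\mid s,y^k)-\omega^*(z)|\le\eta\quad\text{for all }s\in R,\ z\in Z^d.\tag{3}$$

*Then the weight of $\mathscr R[\pi^k]$ on conforming plans outside $R$ is eventually below $\varepsilon$.*

## 5 Payoff Information and Learning Outcomes

In Examples 1 and 2 only player 1 moves on the path, so the following conclusions hold without an initial sample.

Take $v=1/2$ in Example 1. No action is removable, so Definition 1 excludes nothing. The path is transparent. The LTE we found is isolated and has index $+1$, because $F$ maps a small product neighborhood of it into that neighborhood's interior. By Theorem 3, it is rationally patiently stable under every regular prior. If **Bluff** were deleted, **Share** would be strictly better than **Hold** against every entry, and **Out** would not be a sequential equilibrium outcome.

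Now take $v=-1$. Without payoff information the same LTE remains stable. With payoff information, **Settle** is removable. All entries then carry the same information, and **Small** is the cheapest against any reply that deters entry. Player 2's only confirmed reply is **Share**. By Theorem 1, no firm rationally patiently stable profile has the outcome **Out**.

In Example 2, Theorem 1 shows that a firm stable profile in which player 1 stays out has a subgame-perfect outcome of the pruned game. This is a partial converse to the sufficient condition of Clark, Fudenberg, and He (2022). Theorem 2 shows that forward induction can still fail under payoff information. In the Battle of the Sexes with an outside option between player 1's two pure equilibrium payoffs, nothing is removable and staying out is stable.

## 6 Conclusion

Under regular priors and Assumption P, the experiments near a firm equilibrium of a two-player game solve one convex program. Payoff information enters by deleting actions, which shrinks the set of hypotheses that an agent must refute. A dominated strategy is used at a positive rate when it is needed to refute them at least cost.

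We have not removed the initial sample when both players move on the path, and we do not treat costless deviations or more than two players. We also do not claim that Definition 1 identifies every action that learners avoid.

## A Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line. An agent's data are the counts $n(h,a)$ of observed opponent actions, with totals $n_h$ and frequencies $f_h$. For count vectors, $|\cdot|$ is the $\ell^1$ norm. We may generate the observations at each $h$ from a separate i.i.d. sequence.

Write $\mu$ for the posterior, $\bar\mu$ for its mean, and $V(\mu)$ for the optimal discounted payoff. By independence, the agent predicts the terminal node with $\rho(\cdot\mid s,\bar\mu)$. Each posterior marginal is at most a constant times a Dirichlet posterior, so the Dirichlet mean and variance give

$$\mathbb E_\mu|q_h(a)-f_h(a)|\le C\Big(\sqrt{f_h(a)/n_h}+1/n_h\Big).\tag{4}$$

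### A.1 Proof of Proposition 1

Use induction on the removals. Suppose an optimal policy $\sigma$ almost surely avoids the actions removed so far, but with positive probability takes the next removed action $a$ at $h$. Let $H(a)$ be the family of opponent's sets described in the first condition of Definition 1.

Consider an agent who draws artificial parameters for $H(a)$ from her belief and runs $\sigma$ on a virtual history. Whenever $\sigma$ prescribes $a$, she uses the dominating continuation instead. After any match that reaches $h$, she sees which node of $h$ was reached, and she simulates the continuation after $a$ with the artificial parameters.

By the first condition and independence, the virtual history has the same law as the history under $\sigma$. The dominating continuation never reaches $H(a)$. The artificial parameters on $H(a)$ and the real ones elsewhere therefore form one plausible strategy against which both continuations are played. By the second condition, her real expected payoff strictly exceeds her virtual one. This contradicts the optimality of $\sigma$. ∎

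### A.2 Proof of Lemma 1

If $\Lambda=\varnothing$, no experiment ever beats $u^*$, and each has prior expected payoff below $u^*$. Then $X=0$, which is the only solution of (1).

Assume $\Lambda\ne\varnothing$, and fix $g>0$. All estimates below are uniform over optimal policies and over $p$ with $\min_s\Delta_s(p)\ge g$. We take $L$ large and suppress $p$ in $\Delta$ and $I$. A probability is *negligible* if it is smaller than every power of $1/L$.

Let $\mu_0$ be the prior, and put

$$G(q)=\max_{s\in E}\,(u(s,q)-u^*)^+,\qquad \ell_n(q)=\prod_{h\in H^t,\,a}q_h(a)^{n(h,a)}.$$

The probability of a history under $q$ is $\ell_n(q)$ times a factor that does not depend on $q$.

For $\eta\le1/2$, the set $\mathcal N_\eta(q)=(1-\eta)q+\eta Q$ is a neighborhood of $q$ in $Q$. Its prior mass is at least $\eta^C$, because a fixed fraction of its volume has all coordinates above $c\eta$. Hence

$$\int_{\mathcal N_\eta(q)}\ell_n\,d\mu_0\ \ge\ \eta^C(1-\eta)^{|n|}\,\ell_n(q).\tag{5}$$

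**Step 1: The evidence function.** For real $n\ge0$, define

$$\Phi(n)=\log\max_Q\ell_n-\log\sup_\Lambda\ell_n.$$

The function $\eta\mapsto\min_{q\in\operatorname{cl}\Lambda}\max_{\mathcal N_\eta(q)}G$ is positive and semialgebraic. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak, Coste, and Roy, 1998, Proposition 2.6.1). So this function is at least $\eta^C$ for small $\eta$. Mixing in a little of the uniform distribution and adjusting $C$, we obtain:

$(*)$ For small $\eta$ and every $q\in\Lambda$, some $q'\in\mathcal N_\eta(q)$ has $G(q')\ge\eta^C$ and all coordinates at least $\eta^C$.

Suppose $|n|,|n'|\le1$ and $\eta=|n-n'|$ is small. The point $q'$ in $(*)$ satisfies

$$-\log\ell_{n'}(q')\le-\log\ell_n(q)+C\eta\log(1/\eta).$$

Thus the second term of $\Phi$ has modulus of continuity $C\eta\log(1/\eta)$. So does the first, which is a sum of terms $\pm t\log t$. By homogeneity,

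$$|\Phi(n)-\Phi(n')|\le C\sqrt{M|n-n'|}\quad\text{whenever }|n|,|n'|\le M.\tag{6}$$

Let $\nu x$ be the expected data from running each $s$ a total of $x_s$ times under $p$, extended linearly to real $x$. The chain rule for divergences gives $I(x)=\Phi(\nu x)$, so $I$ is continuous in $(x,p)$. It is also concave, homogeneous, and nondecreasing in $x$.

For $q\in\Lambda$, some experiment pays at least $g$ more under $q$ than under $p$. Pinsker's inequality then gives $I(\mathbf 1)\ge2g^2$, so

$$I(x+y\mathbf 1)\ge I(x)+2g^2y\qquad(y\ge0).\tag{7}$$

Solutions of (1) therefore exist and are uniformly bounded. A point feasible at $p$ becomes feasible at nearby parameters after adding a small multiple of $\mathbf 1$. This proves the lemma's last assertion.

**Step 2: Retirement requires evidence.** We show that if retirement is optimal at data $n$ with $|n|\le L^2$, then

$$\Phi(n)\ge L-C\log L.\tag{8}$$

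Choose $q\in\Lambda$ with $\ell_n(q)\ge\frac12\sup_\Lambda\ell_n$, and apply $(*)$ with $\eta=L^{-2}$. There are an experiment $s$ and a number $d=L^{-C}$ such that $u(s,\cdot)\ge u^*+2d$ on $\mathcal N_{cd}(q')$. By (5), this neighborhood has posterior mass at least $L^{-C}e^{-\Phi(n)}$.

Let the agent run $s$ for $m=\lceil L/d^2\rceil$ periods. She keeps it forever if the average payoff is at least $u^*+d$, and retires otherwise. By Hoeffding's inequality, she keeps it with probability at least $1/2$ on the neighborhood, and at most $T^{-2}$ when $u(s,\cdot)\le u^*$. Her gain over retirement is at least

$$\delta^mT\,d\,L^{-C}e^{-\Phi(n)}-m-1.$$

This must be nonpositive, and $\delta^m\ge1/2$, which gives (8).

**Step 3: Posterior mass near the truth.** Let $O_r$ be the sup-norm ball of radius $r$ around $p$, and let $Y_r=\sup_t1/\mu_t(O_r)$. We show that for small $r$,

$$\mathbb E_pY_r^{1+r/4}\le r^{-C}.\tag{9}$$

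By independence it suffices to treat one information set, taking the supremum over its sample sizes $m$. If $m\ge r^{-3}$ and the frequency $f$ is within $r/2$ of $p$, then (4) gives posterior mass at least $1/2$.

For arbitrary $f$, put $p'=(1-r/2)p+(r/2)f$. Convexity gives $\mathrm{KL}(f\|p')\le(1-r/2)\mathrm{KL}(f\|p)$. Applying (5) at $p'$ with $\eta=r/(2m+2)$, the posterior mass of the ball is at least

$$\big(r/(m+1)\big)^C\,e^{-(1-r/2)m\mathrm{KL}(f\|p)}.$$

There are at most $(m+1)^C$ frequencies, and each has probability at most $e^{-m\mathrm{KL}(f\|p)}$. Also $(1+r/4)(1-r/2)\le1-r/4$, and frequencies farther than $r/2$ from $p$ have divergence at least $r^2/2$. The moment is therefore at most

$$4+\sum_{m\ge0}\Big(\frac{m+1}r\Big)^C\Big(\mathbf 1\{m<r^{-3}\}+e^{-mr^3/8}\Big)\le r^{-C'}.$$

**Step 4: The restart inequality.** Fix a history with posterior $\mu$. Let $\mathrm{Reg}(q)\ge0$ be the expected discounted shortfall of the optimal continuation policy under $q$, relative to earning $u^*+G(q)$ in every period.

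A *trial* runs a bounded number of experiments and then either retires or gives up. Let $a(q)$ be its probability of retiring, and let $k(q)$ be the expected undiscounted shortfall during its experiments. After giving up, the agent can discard the trial's data and start the optimal continuation policy. The resulting shortfall is at most $k+TGa+(1-a)\mathrm{Reg}$. Optimality therefore implies

$$\int a\,\mathrm{Reg}\,d\mu\le\int(k+TGa)\,d\mu.\tag{10}$$

**Step 5: Long runs of experiments.** Let $N=|X|$. We show that

$$\mathbb E_p\big[N;\,N>L^{9/8}\big]=o(L).\tag{11}$$

Fix a small $r_0$ such that all costs are at least $g/2$ on $O=O_{r_0}$. Consider the trial that runs every experiment $\lceil CL\rceil$ times and retires if every average payoff is below $u^*-g/4$. It has $a\ge1/2$ on $O$ and $a\le1/T$ on $\Lambda$. By (10), $\int_O\mathrm{Reg}\,d\mu\le CL$ at every history.

On $O$, running $j\le T$ further experiments has discounted cost at least $gj/4$. Suppose $\mu(O)\ge1/y$ and $j=\lceil C'Ly\rceil\le T$, with $C'$ large. Conditional on $q\in O$, the probability of $j$ further experiments is then at most $1/2$. Iterating, the event that $N\ge m$ and $\mu_t(O)\ge1/y$ for all $t\le m$ has probability at most $2^{-\lfloor m/j\rfloor}$ under the prior conditioned on $O$. By (5) with $\eta=1/m$, its probability under $p$ is at most $m^C$ times as large.

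Take $y=m/(L\log^2m)$ and use (9). With $\xi=r_0/4$,

$$\Pr\nolimits_p(N\ge m)\le m^{-3}+C\Big(\frac{L\log^2m}m\Big)^{1+\xi}\qquad(L^{9/8}\le m\le T).\tag{12}$$

For larger $m$, put $v_t=(1-\delta)V(\mu_t)\in[u^*,1]$. If the agent experiments at $t$ with subjective expected payoff $u_t$, then $u_t\le v_t$, and the Bellman equation gives

$$\mathbb E_{\mu_t}v_{t+1}-v_t=(v_t-u_t)/(\delta T).$$

Call the experiment *costly* if $u_t\le u^*-g/2$, and let $D_t$ count the costly experiments before $t$. Then $(2-v_t)e^{gD_t/(4T)}$ is a supermartingale under the prior. Together with (5), this gives

$$\Pr\nolimits_p(D_m\ge m/2)\le m^Ce^{-gm/(8T)}.$$

At any other experiment, the predicted and true distributions differ by at least $g/2$ in total variation, so their Hellinger affinity is at most $e^{-c}$. Let $Z_t$ be the prior probability of the history divided by its probability under $p$, and let $D_t'$ count these other experiments. Then $\sqrt{Z_t}\,e^{cD_t'}$ is a supermartingale under $p$, while $Z_m\ge m^{-C}$ by (5). So $\Pr_p(D'_m\ge m/2)\le m^Ce^{-cm/2}$. Consequently,

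$$\Pr\nolimits_p(N\ge m)\le m^Ce^{-cm/T}.\tag{13}$$

Sum (12) up to $T$, use its value at $\lfloor T\rfloor$ for $T<m\le TL^2$, and use (13) beyond that. This proves (11).

**Step 6: Waste at a good history.** For a vector $X$ of experiments run so far, define the remaining cost and the waste by

$$J(X)=\min\{\Delta\cdot x:x\ge0,\ I(X+x)\ge L\},\qquad w(X)=\Delta\cdot X+J(X)-J(0).$$

Here $J(0)\le CL$ is $L$ times the value of (1). The waste starts at zero, never falls, and rises by at most one per experiment.

Put $r=L^{-b}$, where $b\in(0,1/8)$ is small enough that (9) gives $\mathbb E_pY_r\le L^{1/4}$. Let

$$W=L^{1-b/4},\qquad j_0=\lceil(J(0)+L)/g\rceil.$$

Call a history *good* if

$$w(X)\le L,\qquad|n-\nu X|\le rL,\qquad\mu(O_r)\ge L^{-1/2}.$$

Waste at most $L$ implies $|X|\le j_0=O(L)$.

Let $d(q)=\max_{s,z}|\rho(z\mid s,q)-\rho(z\mid s,p)|$, and choose $C_1$ so that $d\le C_1r$ on $O_r$. At a good history, consider the following trial.

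- *Screening.* Run each experiment $m=\lceil r^{-3}\rceil$ times. Give up unless all empirical frequencies of terminal nodes are within $2C_1r$ of their probabilities under $p$.
- *Testing.* Let $x$ attain $J(X)$, and run each $s$ another $\lceil x_s+C_2\sqrt rL\rceil$ times. Let $n'$ be $n$ plus the data from this stage. Retire if $\Phi(n')\ge L+\sqrt rL$, and give up otherwise.

Let $\varphi(q)$ be the probability of passing the screening if $d(q)\le3C_1r$, and zero otherwise. This function does not depend on the history. By Hoeffding's inequality, $\varphi\ge1/2$ on $O_r$, and passing has negligible probability when $d(q)>3C_1r$.

When $d(q)\le3C_1r$, the data $n'$ lie within $CrL$ of $\nu$ applied to the corresponding experiment counts, except with negligible probability. By (6) and (7), for large $C_2$ the testing stage then ends in retirement.

By (5), the posterior probability of $\Lambda$ given $n'$ is at most $L^Ce^{-\Phi(n')}$. Hence $\int TGa\,d\mu\le1$. Inequality (10) now yields

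$$\int\varphi\,\mathrm{Reg}\,d\mu\le Cm+\big(J(X)+C\sqrt rL\big)\int\varphi\,d\mu.\tag{14}$$

We next bound $\mathrm{Reg}(q)$ from below when $d(q)\le3C_1r$. Let $A$ be the event that the optimal policy goes on to raise the waste by at least $W$. Let $X'$ be its counts at retirement or after $j_0$ more experiments, whichever comes first.

If it runs $j_0$ more experiments, then $\Delta\cdot(X'-X)\ge J(X)+W$.

If it retires earlier, its data are within $CrL$ of $\nu X'$, outside a negligible event, by Azuma's inequality. Then (6), (7), and (8) give $J(X')\le C\sqrt rL$. Moreover,

$$\Delta\cdot(X'-X)=J(X)-J(X')+w(X')-w(X).$$

Costs under $q$ differ from $\Delta$ by $O(r)$, and discounting over $j_0$ periods changes the total cost by at most $j_0^2/T$. The two cases together give

$$\mathrm{Reg}(q)\ge J(X)-C\sqrt rL+W\Pr\nolimits_q(A).$$

Combine this with (14) and $\int\varphi\,d\mu\ge L^{-1/2}/2$. For large $L$,

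$$\frac{\int\varphi(q)\Pr_q(A)\,d\mu}{\int\varphi\,d\mu}\le\frac{C\big(mL^{1/2}+\sqrt rL\big)}W\le\frac12.\tag{15}$$

**Step 7: Iteration.** Let $\Pr^\varphi$ be the law of play when the parameter is drawn from the normalization of $\varphi\,d\mu_0$. The left side of (15) is a conditional probability under this law.

Put $\tau_0=0$, and let $\tau_{i+1}$ be the first time the waste is at least $W$ above its value at $\tau_i$. Take $i=\lceil\log^2L\rceil$, so that $i(W+1)=o(L)$. By (15),

$$\Pr\nolimits^\varphi\big(\tau_i<\infty\text{ and the histories at }\tau_0,\dots,\tau_{i-1}\text{ are good}\big)\le2^{-i}.$$

This event is determined by the first $j_0$ periods. By (5) with $\eta=1/L$, its probability under $p$ is at most $L^C2^{-i}$, which is negligible.

Under $p$, the bound $|n-\nu X|\le rL$ holds throughout these periods except with negligible probability. Also $\Pr_p(Y_r>L^{1/2})\le L^{-1/4}$. So with probability $1-O(L^{-1/4})$, the waste stays below $i(W+1)$ and the agent retires with $|n-\nu X|\le rL$. On this event, (6) and (8) give

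$$\Delta\cdot X\le J(0)+o(L),\qquad I(X)\ge L-o(L).$$

By (11), the complementary event contributes $O(L^{9/8-1/4})+o(L)=o(L)$ to $\mathbb E_pN$. Since $I$ is concave and nonnegative, we conclude that

$$\Delta\cdot\mathbb E_pX\le J(0)+o(L),\qquad I(\mathbb E_pX)\ge L-o(L).$$

Divide by $L$ and use the continuity established in Step 1. ∎

### A.3 Proof of Lemma 2

Fix a small $\eta$. Call $h$ *settled* if $n_h\ge\eta^{-2}$ and $f_h$ is within $\eta$ of $q_h^k$. By (4), $\mathbb E_\mu|q_h-q_h^k|\le C\eta$ at a settled set. By Hoeffding's inequality, all sets in $H^0$ are settled at all ages outside an event of probability $Ce^{-cK}=o(1-\gamma_k)$. This is vacuous if $H^0=\varnothing$.

Consider a history at which $H^0$ is settled and $s$ reaches an unsettled set with true probability at most $\eta$. Couple the plays under $q$ and $q^k$ one information set at a time. The posterior expected total variation between $\rho(\cdot\mid s,q)$ and $\rho(\cdot\mid s,q^k)$ is then at most $C\eta$.

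The agent could replace the observation from $s$ with an artificial draw from $\rho(\cdot\mid s,q^k)$. So the real observation raises her continuation value by at most $CT\eta$. If $s$ is optimal, the Bellman equation gives

$$(1-\delta\gamma_k)V(\mu)\le u(s,q^k)+CT\eta.$$

Repeating a conforming plan shows that the left side is at least $\underline u-C\eta-o(1)$. For small $\eta$ and large $k$, these bounds conflict.

Thus, while $H^0$ is settled, each use of $s$ visits an unsettled set with conditional probability above $\eta$. The number of visits to $h$ while it is unsettled is at most one plus the last sample size at which it is unsettled. That number has an exponential tail, uniformly in $k$. Azuma's inequality now gives the exponential tail for the uses of $s$. ∎

### A.4 Proof of Lemma 3

Pass to a subsequence along which the opponent's behavior converges. Lemma 2 applies to every experiment, with $\underline u=u^*$. Its exceptional event contributes $o(1)$ to expected lifetime counts.

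Record the experiments that the agent runs during her life, and their terminal nodes. By the exponential tail, along a further subsequence the law of this finite record converges, and so do the expected counts.

With probability tending to one, all of the following hold:

- Her initial sample contains no deviation, since $K(1-\gamma_k)\to0$.
- At all ages, the posterior expected distance from $\pi$ on $H^0$ is $o(1)$.
- The opponent does not deviate during her experiments.
- She conforms in the last period of her life.

Conforming plans never reach $H^t$, so the record then contains all her data on $H^t$. By coupling, replacing her posterior on $H^0$ with certainty of $\pi$, and $\delta\gamma_k$ with $\delta$, changes the value of every policy by $o(1)$, uniformly.

In the resulting problem, conforming pays $u^*$ and reveals nothing. It is therefore optimal exactly when retirement is optimal in the testing problem. For any fixed record and large $k$, it follows that her next experiment is optimal in the testing problem, and that the record ends only where retirement is optimal.

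Given the record so far and the next experiment $s$, the next terminal node has law $\rho(\cdot\mid s,\pi^k)\to\rho(\cdot\mid s,p)$. The limiting law is thus generated under $p$ by a randomized policy that takes only optimal actions. Completing that policy optimally at the remaining histories proves the lemma. ∎

### A.5 Proof of Lemma 4

We first show that replies are almost myopic. Let $\psi$ be the largest value of $(n(h,a)+1)/(n_h+1)$ over deviations $a$ at sets $h\in H^0$ that the role can reach. If a conforming plan $s$ is optimal at $\mu$, then every companion $\tilde s$ satisfies

$$u(\tilde s,\bar\mu)-u(s,\bar\mu)\le CT\psi\,\rho(Z^d\mid s,\bar\mu).\tag{16}$$

To see this, note that the two plans produce the same play until the opponent deviates. All his later information sets lie in $H^d$. So the next posteriors coincide if he does not deviate, and differ only on $H^d$ if he does.

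An agent with one of these posteriors can imitate the optimal policy for the other. She draws artificial parameters on $H^d$ and rewrites each match after the opponent's first deviation. Her real and virtual payoffs differ only in matches with a deviation. By (4), the expected discounted number of such matches is at most $CT\psi$. The Bellman equation now gives (16).

To prove the lemma, suppose $\mathscr R[\pi^{jk}](s)\ge3\eta>0$, and write $\zeta=(1-\gamma)L$. Choose $k=k(j)$ so large that $T\zeta\to0$, the outcomes converge to that of $\pi$, and the opponent's rescaled weights converge to $x$. If $K\to\infty$, also arrange that $T\psi\to0$ in probability, uniformly over ages. Let $q$ be the opponent's true behavior.

Put $m=\lceil\eta/(1-\gamma)\rceil$. The first $m$ uses of $s$ contribute at most $2\eta$ to its aggregate weight. So an unending life contains another use with probability at least $\eta$. We examine the posterior at use $m+1$.

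Doob's inequality for sample means bounds the probability that $|f_h(a)-q_h(a)|>t$ at some sample size $n_h\ge n_1$ by $q_h(a)/(n_1t^2)$. Together with (4), this gives two conclusions outside an event of vanishing probability.

1. Each $h\in H^0$ that $s$ reaches has $n_h\ge cL/\zeta$, and its deviations have true probability $O(\zeta)$. Hence $\bar\mu_h-q_h=o(1)$, and $\bar\mu_h(a)-q_h(a)=o(\zeta)$ for each deviation $a$.
2. Each $h\in H^d$ that $s$ reaches with probability at least $\zeta L^{-1/2}$ has $n_h\ge c\sqrt L$. Hence $\bar\mu_h-q_h=o(1)$.

If $K=0$ and $H^0\neq\varnothing$, the role has no on-path moves. Then $s$ reaches every set in $H^0$ that she can reach, so the first conclusion gives $T\psi=O(T\zeta)\to0$ in this case too. Choose a history at which all these estimates hold.

Follow the path to any $z\in Z^d$ that $s$ allows. Just after the first deviation, the true and predicted probabilities of the current node are $O(\zeta)$ and differ by $o(\zeta)$. This remains so at later nodes. Either the next factor is accurate by the second conclusion, or both probabilities are already $o(\zeta)$. Therefore

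$$\rho(z\mid s,\bar\mu)/\zeta\to\omega(z\mid s,x).$$

Convert $\bar\mu$ into distributions over plans, and let $x'_j$ be their weights on experiments divided by $\zeta$. Then $\omega(\cdot\mid s,x'_j)\to\omega(\cdot\mid s,x)$. Companions give the same probabilities to nodes outside $Z^d$, so (16) gives $U(s,x'_j)\ge U(\tilde s,x'_j)-o(1)$.

The finite linear system in Definition 4 is thus solvable with arbitrarily small error. Finitely generated cones are closed, so it has an exact solution. ∎

### A.6 Proof of Lemma 5

If $\omega^*=0$, every conforming plan is in $R$. Assume $\omega^*\ne0$, and take the conjecture $x'$ from Definition 6.

**The prior.** Call $(h,a)$ *unusual* if it is a deviation of the opponent or if $h\in H^d$. For such a pair, let $x'(h,a)$ be the total weight of the plans that choose $a$ at $h$. For $h\in H^d$, put $x'(h)=\sum_ax'(h,a)$ and $\kappa_h(a)=x'(h,a)/x'(h)$, with $\kappa_h$ uniform if $x'(h)=0$.

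Suppose the unusual pairs on the path to $z\in Z^d$ are $(h_0,a_0),\dots,(h_l,a_l)$. For any conforming $s$ that allows $z$,

$$\omega(z\mid s,x')=\chi(z)\,x'(h_0,a_0)\prod_{i=1}^l\kappa_{h_i}(a_i),\tag{17}$$

where $\chi(z)$ is the product of the chance probabilities, given her type.

Let $\chi_h$ be the total chance probability of the nodes in $h$ that $s^*$ allows. The $\omega^*$-mass of the terminal nodes following an unusual pair is then $m(h,a)=\chi_hx'(h,a)$.

For a large $M\ge1/\eta$, choose the Dirichlet parameters

$$\alpha(h,a)=\begin{cases}Mm(h,a)+\kappa_h(a)+1/M&\text{if }h\in H^d,\\ Mm(h,a)+1&\text{if }a\text{ is a deviation at }h,\\ 1&\text{otherwise.}\end{cases}$$

**The data.** Choose ages $t_k\to\infty$ with $K/t_k\to0$ and $(1-\gamma_k)t_k\to0$. By Lemma 2 and the law of large numbers, the following hold with probability tending to one:

- She sees no deviation by the opponent in her initial sample, before age $t_k$, or during her own experiments.
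- Uniformly over ages $t\ge t_k$, we have $n_h/t=\chi_h+o(1)$ on $H^0$, and $\psi=o(1)$.

Suppose she has met $j$ deviations, each while using a plan in $R$. Put $M_j=M+j/|\omega^*|$. By (3), each of these matches ends at a node with conditional law $\omega^*/|\omega^*|+O(\eta)$. Apply Azuma's inequality, stopping at the first deviation met with a plan outside $R$, and sum over $j$. Except with probability $C\sum_je^{-c\eta^2(M+j)}$,

$$\big(\alpha(h,a)+n(h,a)\big)/M_j=m(h,a)+O(\eta)\tag{18}$$

for all unusual pairs and all such $j$. The constant in $O(\eta)$ does not depend on $M$. Take $M$ large enough that the exceptional probability is below $\varepsilon/2$.

**The reply.** At age $t\ge t_k$ and for large $k$, (18) gives

$$(t/M_j)\,\bar\mu_h(a)=x'(h,a)+O(\eta)$$

for each deviation at a set with $\chi_h>0$. The on-path action at such a set has posterior mean $1-o(1)$.

Now take $h\in H^d$ with $x'(h)>0$. If $\chi_h>0$, then (18) gives $\bar\mu_h=\kappa_h+O(\eta)$. If $\chi_h=0$, then (2) applied to $x'$ shows that no plan in $R$ allows a node of $h$. She has no data there, and again $\bar\mu_h=\kappa_h+O(\eta)$. If instead $x'(h)=0$, an earlier factor in (17) is zero and the corresponding posterior factor is $O(\eta)$.

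It follows that

$$(t/M_j)\,\rho(z\mid s,\bar\mu)=\omega(z\mid s,x')+O(\eta)$$

for all conforming $s$ and all $z\in Z^d$. For small $\eta$, Definition 6 then gives $u(s^*,\bar\mu)-u(s,\bar\mu)\ge cM_j/t$ for every conforming $s\notin R$. The right side of (16) is $o(M_j/t)$, so she does not choose such a plan.

By induction over ages, every conforming plan she uses from age $t_k$ on is in $R$, with probability at least $1-\varepsilon/2-o(1)$. Younger agents have vanishing mass. ∎

### A.7 Proof of Theorem 1

Let $\pi^{jk}$ be steady states at $(\delta_j,\gamma_{jk})$, with $\pi^{jk}\to\pi^j$ and $\pi^j\to\pi$. For large $j$, the sets in $H^0$ are reached with probability bounded away from zero, and $\underline u$ is close to $u^*$. Lemma 2 therefore applies to every experiment of every role. Their weights are $O(1-\gamma_{jk})$, so $\pi^j$ uses only conforming plans.

Against $\pi^j$, the payoff of a conforming plan depends only on behavior in $H^0$. Hence $\underline u$ is the best payoff available, and Lemma 2 excludes every plan that pays less. If $K=0$, this step is not needed for the player with no on-path moves, since all his plans tie.

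Thus $\pi^j$ is a Nash equilibrium. For large $j$ its outcome has the same support as that of $\pi$, so by firmness the two outcomes coincide. Each sequence $(\pi^{jk})_k$ is therefore quiet.

Pass to subsequences along which the behavior strategies converge. By Lemmas 3 and 1, the rescaled weights have iterated limit points, and each such point $x$ is least-cost against $\pi$. By Lemma 4, every plan in the support of $\pi$ is a confirmed reply to $x$. ∎

### A.8 Proof of Theorem 2

Choose $\eta$ small enough for Lemma 5 in every role. For $\varepsilon>0$, let $\mathcal P_\varepsilon$ be the set of profiles that use only conforming plans and put weight at most $\varepsilon$ outside each $R$.

By Definition 6, (2), and upper hemicontinuity, we can fix $\varepsilon$ and $C_0$ so that the following hold throughout $\mathcal P_\varepsilon$:

- Experiments are strictly unprofitable.
- Least-cost intensities have norm at most $C_0/2$.
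- Least-cost intensities satisfy (3) with $\eta/2$ in place of $\eta$.

These choices do not involve the priors. Now take the priors from Lemma 5.

Let $\mathcal K(\delta,\gamma)$ be the set of profiles that put weight at most $\varepsilon$ on conforming plans outside each $R$, and whose rescaled weights have norm at most $C_0$ and satisfy (3) for every role. This set is compact and convex, and it is nonempty for $\gamma$ near one.

By Lemma 1 and compactness, once $\delta$ is near one, the vectors $\mathbb EX/L$ satisfy the norm bound and (3) with slack. This is uniform over optimal policies and over profiles in $\mathcal P_\varepsilon$.

Fix such a $\delta$. Every sequence $\pi^k\in\mathcal K(\delta,\gamma_k)$ with $\gamma_k\to1$ is quiet, and its limit points lie in $\mathcal P_\varepsilon$. Applying Lemmas 3 and 5 along subsequences shows that $\mathscr R[\pi^k]\in\mathcal K(\delta,\gamma_k)$ for large $k$. So $\mathscr R$ maps $\mathcal K(\delta,\gamma)$ into itself for all $\gamma$ near one.

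Brouwer's theorem gives a steady state in this set. Take subsequential limits as $\gamma\to1$ and then as $\delta\to1$. The limit is rationally patiently stable and uses only conforming plans. Since the path is pure, it has the outcome of $\pi$. ∎

### A.9 Proof of Theorem 3

Let $\mathcal U$ be a compact neighborhood of the given set that lies in the domain of $F$ and contains no other fixed points. We use a standard property of the fixed point index (McLennan, 2018). If an upper hemicontinuous correspondence with nonempty compact convex values has nonzero index on $\mathcal U$, then every continuous map whose graph is close enough to its graph has a fixed point in $\mathcal U$.

For $\gamma$ near one, identify $(\pi,y)\in\mathcal U$ with the profile that puts weights $(1-\gamma)Ly$ on experiments and divides the remaining weight according to $\pi$. Express $\mathscr R$ in the same coordinates. By Lemma 3, this gives a well-defined continuous map for $\gamma$ near one.

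Take any sequence of arguments in $\mathcal U$, with $\gamma\to1$ and then $\delta\to1$. By Lemmas 1 and 3, the limiting intensities of the response are least-cost against the limiting argument. By Lemma 4 and transparency, its limiting conforming plans are best replies. So every iterated limit point of the pairs of arguments and values lies in the graph of $F$.

It follows that, for $\delta$ near one and then $\gamma$ near one, the graph of the rescaled response lies in any prescribed neighborhood of the graph of $F$. The response therefore has a fixed point in $\mathcal U$, which is a steady state. Iterated limits of these steady states are fixed points of $F$ in $\mathcal U$, so they belong to the given set. ∎
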